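# Writing Memristive Crossbar Arrays with Leaky Switches and a Single Gate Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crossbar array of flux-controlled memristors needs switches if its memductances are to be set independently. This paper asks whether those switches must also be addressed separately. With ideal switches, an $m\times n$ array needs $\rho=\lceil mn/(m+n-1)\rceil$ gate lines. We show that one gate line suffices if the switches leak, meaning that their on and off resistances are distinct, positive and finite. We assume that all rows and columns can be driven and that each memductance is a strictly increasing Lipschitz function of the flux. We then show (1) that a feedback controller writes the array to any tolerance without knowing the memristor characteristics, and (2) that, if the characteristics are known and flux excursions are unrestricted, every state can be steered exactly to every other in at most $\rho+142$ intervals of constant gate signal. This is optimal up to the additive constant, since exact writing takes $\rho$ intervals even with one gate line per switch.

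## I. INTRODUCTION

Memristors [1] are resistive elements whose conductance, or *memductance*, records the history of the applied voltage. Arranged in a crossbar array, they store a matrix and multiply vectors by it. The array is useful only if the stored matrix can be changed at will.

Heidema, van Waarde and Besselink [2] studied this writing problem for flux-controlled memristors. They proved that the row and column voltages alone cannot reach all memductance matrices. They therefore gave every memristor its own ideal switch, and wrote the array by feedback using $\max\{m,n\}$ switch configurations. The same architecture is used for layered networks in [3].

Other schemes select memristors through row-wise gate lines, through device thresholds, or through a private programming loop for each device; see [4] and the references therein. The finite off resistance of real switches is discussed in [5], where it is a source of error.

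In the switch-based schemes, the switches determine *which* memristors are written. This leaves open what happens if they are all tied to one gate line, and so select nothing. Ideal switches are then useless, but leaky switches turn out not to be. The contributions of this paper are as follows:

1. We determine the number of gate lines needed with ideal switches.
2. We give a feedback controller that writes an array of leaky switches through one gate line.
3. As the main result, we show that one such line permits exact open-loop writing with at most 142 more successive switch settings than $mn$ separate lines require. The memristors may all be different. For a square array, the count is $n/2+O(1)$.

Several of the tools are classical. We work in the flux-charge domain as in [6]. The controller uses the commutator motion behind Chow's theorem [7]; controllability through one binary actuator is also known for quantum systems [8]. The main proof uses large biases to select the branches of a piecewise linear map, as is done for narrow neural networks [9]. It ends with a topological existence argument of a kind familiar from resistive networks [10]. To our knowledge, neither writing through one gate line nor the count in 3) has been obtained before.

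Section II introduces the model. Section III treats ideal switches and the feedback controller. Section IV contains the main result. Section V applies the results to stuck switches and resistive wires, and Section VI concludes.

*Notation.* The set of cells is $E=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$, and we write $e=(k,l)$. Rows and columns are both called *bars*. Cells are viewed as the edges of the complete bipartite graph on the bars. For $m\times n$ matrices, $\odot$ is the entrywise product and $\|\cdot\|$ is the largest absolute entry. The indicator matrix of $F\subseteq E$ is $\mathbf 1_F$.

## II. MEMRISTOR NETWORKS

### A. Memristors and leaky switches

The memristor in cell $e$ has flux $\varphi_e$, charge $g_e(\varphi_e)$ and memductance $W_e=g_e'$. We adopt the assumptions of [2].

**Assumption 1.** Each $W_e:\mathbb R\to\mathbb R$ is positive, strictly increasing and $\beta$-Lipschitz.

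Each memristor is in series with a switch. All switches receive the same gate signal $\sigma(t)\in\{0,1\}$, called the *mode*. In mode $\sigma$, the switch of cell $e$ has resistance $R_e^\sigma$.

**Assumption 2.** For every cell, $0<R^0_e<R^1_e<\infty$.

Both assumptions are in force unless stated otherwise.

### B. Crossbar arrays with one gate line

Voltage sources impose potentials $P^A_l$ on the columns and $P^B_k$ on the rows. While the mode is constant, Kirchhoff's voltage law gives

$$\tfrac{d}{dt}\big(\varphi_e+R_e^\sigma g_e(\varphi_e)\big)=P_l^A-P_k^B. \tag{1}$$

The expression in brackets is a $C^1$ bijection of $\varphi_e\in\mathbb R$ with derivative at least one. We can therefore take $u_e=\varphi_e+R^0_eg_e(\varphi_e)$ as the state, and define $h_e$ by $h_e(u_e)=\varphi_e+R^1_eg_e(\varphi_e)$. Then

$$h_e'(u_e)=\frac{1+R_e^1W_e(\varphi_e)}{1+R_e^0W_e(\varphi_e)}. \tag{2}$$

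The derivative of this fraction with respect to $W_e$ lies in $(0,R_e^1]$. Hence $h_e'$ is strictly increasing and $\beta R^1_e$-Lipschitz. Its values lie in $[1,R_e^1/R_e^0]$.

A *stage* is a time interval on which no switch changes. Its *input* is the matrix of the integrals of $P_l^A-P_k^B$ over that interval. The possible inputs form the space

$$\mathcal U=\{w\in\mathbb R^{m\times n}\mid w_{kl}=a_l-b_k\text{ for some }a\in\mathbb R^n,\ b\in\mathbb R^m\},$$

which has dimension $m+n-1$. By (1), a stage takes $u$ to $u^+$, where

$$u^+=u+w\ \text{ in mode }0,\qquad h(u^+)=h(u)+w\ \text{ in mode }1. \tag{3}$$

Here $h$ acts entrywise.

**Remark 1.** If $R_e^0W_e\ll1\ll R_e^1W_e$, then the sources essentially prescribe flux increments in mode 0 and charge increments in mode 1. These two operations do not commute, because $g_e$ is nonlinear.

### C. Problem statement

**Problem 1 (Exact writing).** For any $\varphi_0,\varphi_d\in\mathbb R^{m\times n}$, find a finite sequence of stages that takes $\varphi_0$ to $\varphi_d$.

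This is the writing problem of [2] with zero tolerance and desired memductances $W_{d,e}=W_e(\varphi_{d,e})$. We want to solve it with few gate lines and few stages. Throughout, let

$$\rho=\Big\lceil\frac{mn}{m+n-1}\Big\rceil .$$

## III. WRITING

### A. Why leakage?

Consider first the ideal switches of [2]. A stage then adds $\mathbf 1_S\odot w$ to $\varphi$, where $S$ is the set of closed switches.

**Proposition 1.** Let the switches be ideal, each being attached to one of $G$ gate lines. There is a wiring for which Problem 1 is solvable if and only if $G\ge\rho$. For a suitable such wiring, $\rho$ stages suffice.

*Proof.* Let $E_1,\dots,E_G$ be the sets of cells on the gate lines. Every flux increment lies in $\sum_j\mathbf 1_{E_j}\odot\,\mathcal U$, whose dimension is at most $G(m+n-1)$. Hence $G\geq\rho$ is necessary.

By the theorem of Nash-Williams [11], a graph splits into $\rho$ forests if every subgraph on $v\geq1$ vertices has at most $\rho(v-1)$ edges. This applies to $E$, since $mn/(m+n-1)$ is nondecreasing in $m$ and in $n$. On a forest, the entries of $w\in\mathcal U$ can be prescribed freely, by choosing the potentials outward from a root of each tree. So one gate line and one stage per forest suffice. ∎

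### B. Controller

We return to leaky switches on one gate line. Fix a row $k$, a number $p>0$ and a vector $z\in\mathbb R^n$. The *loop* $(k,z)$ consists of four stages:

1. in mode 0, input $-p$ on row $k$ and zero elsewhere;
2. in mode 1, input $z_l$ on each column $l$;
3. in mode 0, input $p$ on row $k$ and zero elsewhere;
4. in mode 1, input $-z_l$ on each column $l$.

**Lemma 1.** The loop $(k,z)$ returns every cell outside row $k$ to its initial state. It changes $\varphi_{kl}$ by an amount that has the sign of $z_l$ and has magnitude at most $\beta R^1_{kl}\,p\,|z_l|$.

*Proof.* A cell outside row $k$ receives $0,z_l,0,-z_l$, so it returns by (3).

For cell $(k,l)$, drop the indices and let $\delta$ solve $h(u-p+\delta)-h(u-p)=z_l$. Then $\delta$ has the sign of $z_l$, and $|\delta|\le|z_l|$. After three stages the state is $u+\delta$. The final state therefore satisfies

$$h(u^+)-h(u)=h(u+\delta)-h(u)-z_l=\int_0^\delta\big(h'(u+s)-h'(u-p+s)\big)\,ds.$$

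The integrand lies in $(0,\beta R^1p]$. The claim follows because $h(u)$, as a function of $\varphi$, has derivative at least one. ∎

In mode 0, each cell is itself a flux-controlled memristor, with flux $u_e$ and memductance $W_e/(1+R^0_eW_e)$. The reading procedure of [2, Section III] measures these memductances and restores the state. If the $R_e^0$ are known, we can thus read $W_e(\varphi_e)$ between loops.

**Algorithm 1.** Fix $\alpha,p,\epsilon>0$. For $k=0,\dots,m-1$:

1. Read the errors $\varepsilon_l=W_{d,kl}-W_{kl}(\varphi_{kl})$.
2. If $|\varepsilon_l|\le\epsilon$ for all $l$, go to the next row.
3. Apply the loop $(k,z)$ with $z_l=\alpha\varepsilon_l$, and go to step 1.

**Theorem 1.** Let $\alpha p\beta^2\max_eR_e^1<2$. For any $\varphi_0$ and $\varphi_d$, Algorithm 1 terminates with $|W_{d,e}-W_e(\varphi_e)|\le\epsilon$ for all $e$.

*Proof.* By Lemma 1, work on one row leaves the other rows unchanged. Within the row, each flux is updated by its own continuous scalar map $f$.

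If $\varphi\ne\varphi_d$, then $f(\varphi)-\varphi$ is nonzero and points towards $\varphi_d$. Its magnitude is at most $\alpha p\beta^2R^1|\varphi-\varphi_d|<2|\varphi-\varphi_d|$. Hence $|f(\varphi)-\varphi_d|<|\varphi-\varphi_d|$.

The iterates are therefore bounded, and their distance to $\varphi_d$ converges. Any limit point $\varphi^*$ satisfies $|f(\varphi^*)-\varphi_d|=|\varphi^*-\varphi_d|$, so $\varphi^*=\varphi_d$. Thus all errors in the row tend to zero, and step 2 eventually succeeds. ∎

## IV. WRITING IN FEW STAGES

### A. How many stages?

Algorithm 1 spends at least four stages on each correction of each row. The following proposition limits how much better any scheme can do.

**Proposition 2.** Let the switches be ideal or leaky, and let each have its own gate line. For any $\varphi_0$, the set of states reachable in fewer than $\rho$ stages has Lebesgue measure zero.

*Proof.* For $N<\rho$ there are finitely many sequences of $N$ switch configurations. For each of them, the final state is a $C^1$ function on $\mathcal U^N$. This space has dimension $N(m+n-1)<mn$, so the image is a null set. ∎

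Our main result is that one gate line nearly attains this bound.

**Theorem 2.** Under Assumptions 1 and 2, for any $\varphi_0$ and $\varphi_d$, the array with one gate line can be steered from $\varphi_0$ to $\varphi_d$ in at most

$$\min\{\rho+142,\ m+4,\ n+4\}$$

stages.

For a large square array, almost every scalar input must therefore contribute a degree of freedom to the final state. There is no room to undo each input separately, as the loop does. Instead, we let selection pulses overlap, so that every stage does three jobs: it releases one group of cells, writes a second and selects a third.

We first carry this out, in three lemmas, for a piecewise linear limit of the array. We then prove the theorem.

### B. The limit array

By (2), the limits $\gamma_e^\pm=\lim_{x\to\pm\infty}h_e'(x)$ exist and satisfy $1\le\gamma_e^-<\gamma_e^+<\infty$. The *limit array* is (3) with $h_e$ replaced by

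$$\bar h_e(x)=\begin{cases}\gamma_e^-x,&x\le0,\\ \gamma_e^+x,&x\ge0.\end{cases}$$

We will repeatedly use the following consequence of (3).

> $(*)$ Suppose that $u_e$ has the same sign before and after a stage, and let $\gamma$ be the slope of $\bar h_e$ for that sign. In mode 1, the stage adds $w_e/\gamma$ to $u_e$. In mode 0, it adds $\gamma w_e$ to $\bar h_e(u_e)$.

A *program* is a sequence of stages of alternating modes that begins and ends in mode 0. Its *cost* is the number of mode changes. Costs add under concatenation, since two adjacent stages in mode 0 merge into one.

A *threshold set* is a set $\{e\mid\theta_e>0\}$, where $\theta\in\mathcal U$ has no zero entry. Examples are $\emptyset$, $E$, and the sets $\{(k,l)\mid\xi_l>\eta_k\}$ and their complements, for integers $\xi_l,\eta_k$. Finally, let $c_e=1/\gamma_e^--1/\gamma_e^+>0$.

**Lemma 2.** Let $T_1,\dots,T_j$ be threshold sets, defined by $\theta^1,\dots,\theta^j$, and let $w^1,\dots,w^j\in\mathcal U$ sum to zero. Suppose that $L\min_{i,e}|\theta^i_e|>\|u\|+\sum_i\|w^i\|$. Then the program with inputs

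$$L\theta^1,\ -w^1,\ L(\theta^2-\theta^1),\ -w^2,\ \dots,\ -w^j,\ -L\theta^j$$

has cost $2j$ and takes the limit array from $u$ to $u+c\odot\sum_i\mathbf 1_{T_i}\odot w^i$.

*Proof.* The stage with input $-w^i$ moves the state by at most $\|w^i\|$. By the choice of $L$, the state has the signs of $\theta^i$ before and after that stage. By $(*)$, the stage changes $u_e$ by $-w^i_e/\gamma_e^-$, plus $c_ew^i_e$ if $e\in T_i$. The terms $-w^i_e/\gamma_e^-$ sum to zero, and so do the inputs in mode 0. ∎

We need two special cases. In both, one value of $L$ serves all states and increments in a given bounded set.

**(a)** If $\Lambda$ is a linear combination of the indicators of $j$ threshold sets, then $c\odot\Lambda$ can be added at cost $2(j+1)$. Indeed, take the $w^i$ to be constant matrices, and use $T_{j+1}=\emptyset$ to make their sum zero.

**(b)** If $F$ has at most one cell in each column, then any matrix $\Delta$ supported on $F$ can be added at cost 4, with inputs that are continuous in $\Delta$. To see this, let $\xi_l$ be the row of that cell in column $l$, or $-1$ if there is none. Take $T_1=\{\xi_l>k-1\}$ and $T_2=\{\xi_l>k\}$, so that $\mathbf 1_F=\mathbf 1_{T_1}-\mathbf 1_{T_2}$. Let $w^1=-w^2$ equal $\Delta_e/c_e$ on the column of each $e\in F$, and zero on the other columns. The same holds with rows in place of columns.

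### C. A schedule

Each cell will be written by one of its two bars, its *owner*, while it is selected by the other, its *driver*.

**Lemma 3.** Let $r=\lceil mn/(m+n)\rceil\le\rho$. Each cell can be given an owner and a *round* in $\{0,\dots,r-1\}$ such that:

1. each bar owns at most one cell in each round;
2. each bar drives cells in at most two rounds, and these differ by at most two;
3. if at most one round is chosen for each row, then the set of cells driven by their row in its chosen round has an indicator that is a linear combination of three indicators of threshold sets. For columns, two suffice.

*Proof.* Let $\mu=m-r$. Then $0\le\mu<m$ and $n\mu\le mr$.

For $0\le j<n\mu$, let the cell $(j\bmod m,\lfloor j/\mu\rfloor)$ be owned by its row, with round $\lfloor j/m\rfloor<r$. These cells are distinct. The row and the round determine $j$, which gives 1) for rows.

Column $l$ drives the cells with $l\mu\le j<(l+1)\mu$. They lie in at most two consecutive rounds, and within each round their rows form an interval. A choice of one interval in each column is the difference of two nested threshold sets. This gives 2) and 3) for columns.

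The other $r$ cells of column $l$ are $(i\bmod m,\,l)$ for $f_l\le i<f_l+r$, where $f_l=(l+1)\mu\bmod m$. Let the column own them, and give them the *labels* $i\bmod r$, which are distinct. Since $i<2m$, a cell of this kind in row $k$ has either

$$i=k,\ \text{ which occurs iff }k-r<f_l\le k,$$

or

$$i=k+m,\ \text{ which occurs iff }f_l>k+\mu.$$

The first condition takes two thresholds on $f_l$, and the second takes one. Either can be omitted in row $k$ by moving its thresholds to $m$. This gives 3) for rows, however the labels are matched with rounds.

Row $k$ drives only the labels $k$ and $k+m$ modulo $r$. List each cycle $(t_1,\dots,t_s)$ of the permutation $t\mapsto t+m\bmod r$ in the order $t_1,t_s,t_2,t_{s-1},\dots$, and concatenate these lists. Neighbours on a cycle are then at most two positions apart. Taking the position of a label as its round gives 1) for columns and 2) for rows. ∎

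Split the rounds into three *epochs* according to their residue modulo 3. By 2), a bar drives in at most one round of each epoch. Within an epoch, renumber the rounds as $1,\dots,s$.

A cell of round $t$ is called *disturbed* if its owner drives in round $t-1$, $t$ or $t+1$ of the same epoch. By 1) and 2), each bar owns at most six disturbed cells in total.

### D. One round per stage

**Lemma 4.** Consider an epoch with $s$ rounds. Let $F$ be its set of cells, let $F_{\rm dis}\subseteq F$ be the disturbed ones, and let $C>0$. For matrices $\Delta$ supported on $F\setminus F_{\rm dis}$ with $\|\Delta\|\le C$, there is a program of fixed cost at most $s+31$, with inputs continuous in $\Delta$, that has the following property. It takes the limit array from any $u$ with $\|u\|\le C$ to a state that equals $u+\Delta$ outside $F_{\rm dis}$.

*Proof.* Let $F^-$ and $F^+$ be the cells of $F$ that are driven by rows and by columns, respectively. For a large number $K$, let $\Lambda$ equal $-K$ on $F^-$, $K$ on $F^+$, and $K^3$ outside $F$. By Lemma 3, $\Lambda$ is a combination of $3+2+1$ indicators of threshold sets.

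We first add $c\odot\Lambda$, then run the program below, and finally subtract $c\odot\Lambda$. By (a), the first and last steps cost 14 each. Their constants $L$ are chosen after $K$.

*The program.* For $1\le t\le s$, define $\pi^t\in\mathcal U$ by

$$\pi^t_{kl}=[\text{row }k\text{ drives in round }t]-[\text{column }l\text{ drives in round }t],$$

where a bracket is 1 if its statement holds and 0 otherwise. For other $t$, put $\pi^t=0$.

Let $y^1,\dots,y^s\in\mathcal U$ be linear functions of $\Delta$, chosen below independently of $K$. Put $y^0=0$, and choose $y^{s+1},y^{s+2}$ such that the $y^t$ sum to zero over even $t$ and also over odd $t$. Stage $t=0,\dots,s+2$ has mode $t\bmod2$ and input

$$w^t=y^t+K^2(\pi^{t+1}-\pi^{t-1}). \tag{4}$$

If $s$ is odd, append a stage in mode 0 with zero input. The cost is at most $s+3$, and

$$\sum_{t\text{ even}}w^t=\sum_{t\text{ odd}}w^t=0. \tag{5}$$

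*Signs.* Suppose first that $u=0$ and $\Delta=0$. A cell outside $F$ has state $c_eK^3+O(K^2)$ throughout, which is positive.

Let $e\in F^-$ be an undisturbed cell of round $t$. Then $\pi^t_e=1$. There is at most one other index $\tau$ with $\pi^\tau_e\neq0$, and it satisfies $\pi_e^\tau=-1$ and $|\tau-t|\ge2$. The pulse applied in stage $t-1$ is removed exactly in stage $t+1$, because these stages have the same mode and the cell receives no input between them. The same holds for the negative pulse around stage $\tau$. If the two pulses share a stage, their inputs simply add there.

Hence, for large $K$, the state of $e$ is positive after stages $t-1$ and $t$. It is negative initially and after every other stage. All these values have magnitude at least $c_eK$. For undisturbed cells of $F^+$, the signs are reversed.

The stage maps are Lipschitz in the state and the input, with constants independent of $K$. Admitting $\|u\|,\|\Delta\|\le C$ thus changes these values by an amount that is bounded independently of $K$. Fix $K$ so large that all the signs persist.

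*Net effect.* A cell outside $F$ keeps its sign, so its net change is zero by $(*)$ and (5).

Let $e$ be an undisturbed cell of round $t$. Let $\gamma$ be the slope of $\bar h_e$ for the sign of $\Lambda_e$, and let $\gamma'$ be the other slope. The sign of the state changes only in stages $t-1$ and $t+1$. So $(*)$ applies to all stages with the parity of $t$, with slope $\gamma'$ in stage $t$ and slope $\gamma$ in the others. Moreover, $w^t_e=y^t_e$.

If $t$ is odd, (5) shows that $u_e$ changes by $(1/\gamma'-1/\gamma)y^t_e$. If $t$ is even, it shows that $\bar h_e(u_e)$ changes by $(\gamma'-\gamma)y^t_e$, so $u_e$ changes by $(\gamma'/\gamma-1)y^t_e$. In both cases the change is $\kappa_ey^t_e$, where $\kappa_e\ne0$ does not depend on $K$.

*Choice of $y^t$.* We need $y^t_e=\Delta_e/\kappa_e$ for every undisturbed cell $e=(k,l)$ of round $t$. Write $y^t_{kl}=a_l-b_k$. Set $a_l=\Delta_e/\kappa_e$ if $e$ is owned by its column, and $b_k=-\Delta_e/\kappa_e$ if it is owned by its row. Set all remaining $a_l$ and $b_k$ to zero.

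By Lemma 3, no bar is assigned twice. The driver of $e$ receives zero, because any cell that it owns in round $t$ is disturbed. So $y^t$ has the required entries. ∎

We can now prove the theorem.

*Proof of Theorem 2.* Let $\mathcal B=\{x\in\mathbb R^{m\times n}\mid\|x\|\le1\}$. We first steer the limit array from $0$ to an arbitrary $x\in\mathcal B$.

Apply Lemma 4 to the three epochs in turn, with $\Delta$ equal to $x$ on the undisturbed cells of the epoch. This costs at most $r+93$, and afterwards all undisturbed cells are correct.

Since each bar owns at most six disturbed cells, these cells split into six sets with at most one cell per column and six sets with at most one cell per row. By (b), they can be corrected at cost 48.

After each of these steps, the state is a continuous function of $x\in\mathcal B$, and hence bounded. The constants of the next step can therefore be chosen independently of $x$. We obtain a program with a fixed number $N\le r+142$ of stages. It takes the limit array from $0$ to $x$, and its inputs $\omega(x)\in\mathcal U^N$ are continuous in $x$.

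Alternatively, use a single epoch with one round for each row, in which that row drives all its cells. No cell is disturbed. In the proof of Lemma 4, we may then replace $c\odot\Lambda$ by $-K\mathbf 1_E\in\mathcal U$, which is added and removed in mode 0 at no cost. This gives a program as above with $N\le m+4$. Using columns gives $N\le n+4$. We take the shortest of the three programs.

Now consider the true array, and let $u_0,u_d$ be the states corresponding to $\varphi_0,\varphi_d$. Let $\Psi(\mathbf w)$ be the state reached from $u_0$ by $N$ alternating stages with inputs $\mathbf w$.

For $\lambda>0$, the scaled state $u/\lambda$ obeys (3) with inputs $w/\lambda$ and with $h$ replaced by $h(\lambda\,\cdot)/\lambda$. As $\lambda\to\infty$, this function and its inverse converge to $\bar h$ and $\bar h^{-1}$, uniformly on bounded sets. Since $N$ is fixed and $u_0/\lambda\to0$, it follows that $\Psi(\lambda\omega(x))/\lambda\to x$ uniformly on $\mathcal B$. For large $\lambda$, the continuous map

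$$\Gamma(x)=x-\frac{\Psi(\lambda\omega(x))-u_d}{\lambda} \tag{6}$$

therefore satisfies $\|\Gamma(x)\|\le\frac12$ on $\mathcal B$. By Brouwer's theorem it has a fixed point $x^*$, and then $\Psi(\lambda\omega(x^*))=u_d$. ∎

**Remark 2.** Theorem 2 counts stages, not time or energy. Its inputs depend on the memristor characteristics and may be large, so that the stages are long when the voltages are bounded. Also, Proposition 2 concerns exact writing. For a fixed tolerance and bounded increments, separately addressed ideal switches can write one binary digit of all increments per stage, which may take far fewer than $\rho$ stages.

## V. APPLICATIONS

### A. Stuck switches

Call a cell *stuck* if $R^0_e=R^1_e>0$, so that it does not respond to the gate line.

**Corollary 1.** Let every cell either be stuck or satisfy Assumption 2. Then Problem 1 is solvable with one gate line if and only if the stuck cells form a forest.

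*Proof.* A stuck cell obeys $u_e^+=u_e+w_e$ in both modes. The alternating sum of the entries of any $w\in\mathcal U$ around a cycle is zero. A cycle of stuck cells thus yields a conserved quantity, and Problem 1 is not solvable.

If the stuck cells form a forest, one stage brings them all to their desired states. Let $(k,l)$ be any other cell. A loop $(k,z)$ with $z$ supported on column $l$ changes only this cell. So does its inverse, which applies the negated inputs in reverse order.

Reachability by such loops and their inverses is an equivalence relation on the values of $\varphi_{kl}$. The change in Lemma 1 is continuous in $z_l$ and takes both signs, so every class is open. As $\mathbb R$ is connected, there is only one class. The remaining cells can therefore be written one by one. ∎

In particular, the least number of working switches that permits writing through one gate line is $(m-1)(n-1)$.

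### B. Resistive wires

If the bars have resistance, the voltage across each cell is reduced by a linear function of the cell currents $I$. Equation (1) then acquires the term $-[ZI]_e$ on its right-hand side, for a fixed linear map $Z$. This couples the cells, so the exact cancellations in Lemma 1 no longer apply. Nevertheless, Theorem 2 survives.

**Corollary 2.** There is an $\eta>0$, depending on the array but not on $\varphi_0$ or $\varphi_d$, such that Theorem 2 holds whenever the induced norm of $Z$ is at most $\eta$.

*Proof.* Let $q(u)$ be the matrix of charges. It is $Q$-Lipschitz, where $Q=\max_e1/R_e^0$. A stage now obeys (3) with $w$ replaced by

$$\tilde w=w-Z\big(q(u^+)-q(u)\big).$$

Recall that $h^{-1}$ is 1-Lipschitz. If $Q\|Z\|\le\frac12$, the contraction principle gives a unique $u^+$, which is continuous in $(u,w)$ and satisfies $\|u^+-u\|\le2\|w\|$. Hence $\|\tilde w-w\|\le2Q\|Z\|\|w\|$.

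Extend $\Psi$ by (3) to arbitrary input matrices. It is Lipschitz, with a constant independent of $u_0$, and $\omega$ is bounded on $\mathcal B$. The wires therefore change the map (6) by at most $C'\|Z\|$, where $C'$ is independent of $\lambda$, $u_0$ and $u_d$. If also $C'\|Z\|\le\frac12$, the map still sends $\mathcal B$ into itself, and Brouwer's theorem applies as before. ∎

## VI. CONCLUSION

A crossbar array of flux-controlled memristors needs switches, but under Assumptions 1 and 2 it does not need to address them. Ideal switches require $\lceil mn/(m+n-1)\rceil$ gate lines, whereas leaky switches require one. With that one line, the array can be written to any tolerance by feedback. It can also be written exactly, in open loop, in a number of stages that is within an absolute constant of the best possible for any wiring.

The constant 142 has not been optimized, and we do not know whether $\rho$ stages always suffice. It also remains open how many stages are needed when the flux excursions are bounded, or when the memristor characteristics are unknown.

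## REFERENCES

[1] L. O. Chua, "Memristor—the missing circuit element," *IEEE Trans. Circuit Theory*, vol. 18, pp. 507–519, 1971.

[2] H. M. Heidema, H. J. van Waarde, and B. Besselink, "Learning in memristive electrical circuits," arXiv:2409.15136, 2024.

[3] H. M. Heidema, H. J. van Waarde, and B. Besselink, "Learning in memristive neural networks," arXiv:2507.15324, 2025.

[4] T. Zhang, J. Liu, D. Allstot, and H. Liu, "An ion-intercalation memristor for enabling full parallel writing in crossbar networks," arXiv:2601.14613, 2026.

[5] J. Lin, F. Barrows, and F. Caravelli, "Memristive linear algebra," arXiv:2407.20539, 2024.

[6] F. Corinto and M. Forti, "Memristor circuits: Flux–charge analysis method," *IEEE Trans. Circuits Syst. I*, vol. 63, 2016.

[7] W.-L. Chow, "Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung," *Math. Ann.*, vol. 117, 1939.

[8] S. G. Schirmer, I. C. H. Pullen, and P. J. Pemberton-Ross, "Global controllability with a single local actuator," arXiv:0801.0721, 2008.

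[9] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[10] T. Ohtsuki, T. Fujisawa, and S. Kumagai, "Existence theorems and a solution algorithm for piecewise-linear resistor networks," *SIAM J. Math. Anal.*, vol. 8, 1977.

[11] C. St. J. A. Nash-Williams, "Decomposition of finite graphs into forests," *J. London Math. Soc.*, vol. 39, p. 12, 1964.
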